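# Worst-Case Error Growth under Residual Descent for Systems of Nonlinear Equations with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of $n\ge3$ nonlinear equations whose Jacobian matrix has condition number at most $\kappa$ at every point. Let $M(n,\kappa)$ be the supremum of the factors by which a step that does not increase the residual can increase the distance to the solution. For linear systems this factor is $\kappa$. We prove that $\log M(n,\kappa)$ is comparable to $\kappa\min(n,\log\kappa)$, with absolute constants, for all $\kappa\ge2$. For fixed $n$ we prove that $\kappa^{-1}\log M(n,\kappa)$ tends to the modulus of the Teichmüller ring as $\kappa\to\infty$. The first step of Lukšan's inexact trust region method can come arbitrarily close to the factor $M(n,\kappa)$, at the cost of an arbitrarily small increase of $\kappa$.

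**Key Words.** nonlinear equations, condition number, trust region methods, quasiconformal mappings

## 1. Introduction

Consider a twice continuously differentiable mapping $f:R^n\to R^n$ with Jacobian matrix $J(x)$, and the system $f(x)=0$. The inexact trust region method of Lukšan (Ref. 1) measures progress by the Euclidean norm of the residual. An iterate $x$ and any later iterate $x^+$ satisfy

$$\|f(x^+)\|\le\|f(x)\|. \tag{1}$$

The convergence theorem of Ref. 1 has an unusual hypothesis. Instead of the norm of the inverse Jacobian matrix, it bounds the condition number:

$$\|J(x)\|\,\|J(x)^{-1}\|\le\kappa. \tag{2}$$

In Ref. 1 this is required at the iterates. Since they are not known in advance, we require $J(x)$ to be nonsingular and to satisfy (2) for all $x\in R^n$. We impose no bounds on $f$ or its derivatives, and denote the resulting class by $\mathcal F(n,\kappa)$.

We assume $n\ge3$ throughout. By Zorich's theorem (Ref. 2), every $f\in\mathcal F(n,\kappa)$ is then a diffeomorphism of $R^n$, so it has exactly one zero $x^\star$.

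For a linear system, (1) and (2) allow the error to grow by the factor $\kappa$ and no more. We ask what replaces this factor for nonlinear systems, and how it depends on their size. Define

$$M(n,\kappa)=\sup\left\{\frac{\|x^+-x^\star\|}{\|x-x^\star\|}:\ f\in\mathcal F(n,\kappa),\ x\ne x^\star,\ \text{(1) holds}\right\}. \tag{3}$$

In geometric terms, $M(n,\kappa)$ is the best weak quasisymmetry constant of diffeomorphisms with linear dilatation at most $\kappa$. For homeomorphisms of the plane, the corresponding constant is asymptotic to $e^{\pi\kappa}/16$ (Ref. 3). In space, the capacity method (Refs. 4-5) gives $\log M(n,\kappa)\le\kappa T_n$, where $T_n=O(n)$ is the modulus of the Teichmüller ring, defined in Section 2. A radial mapping gives $M(n,\kappa)\ge2^\kappa-1$.

The dimension-free estimates of Ref. 6 are stated in terms of the maximal dilatation, which can be as large as $\kappa^{n-1}$. Väisälä (Ref. 7) asked for dimension-free estimates in terms of $\kappa$, and such estimates were recently obtained in Ref. 8.

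Our purpose is to find the actual size of $M(n,\kappa)$. We prove that there are absolute constants $c,C>0$ such that

$$c\,\kappa\min(n,\log\kappa)\le\log M(n,\kappa)\le C\,\kappa\min(n,\log\kappa)\qquad(n\ge3,\ \kappa\ge2), \tag{4}$$

and that, for every fixed $n\ge3$,

$$\lim_{\kappa\to\infty}\kappa^{-1}\log M(n,\kappa)=T_n. \tag{5}$$

Thus the growth is exponential in $\kappa$ in each fixed dimension, but no bound $e^{C\kappa}$ holds in all dimensions. The best dimension-free bound is $\kappa^{\Theta(\kappa)}$, and on the order of $\log\kappa$ equations suffice to reach it.

The main contribution is the lower bounds in (4) and (5), which to our knowledge are new. We claim no novelty for the existence of a dimension-free upper bound. Section 2 includes a short proof of one because we need its dependence on $\kappa$. That proof uses the isoperimetric argument of Morrey and Reshetnyak (see Ref. 9).

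The lower bounds, proved in Section 3, rest on the following idea. The images of spheres around $x^\star$ form a moving surface, and a large ratio in (3) arises when an elongated surface moves slowly. Condition (2) forces fast motion wherever the parametrization of the surface by the sphere stretches strongly. We keep changing the parametrization, so that only the average stretch at each point matters. Oscillations were used to study the linear dilatation, for another purpose, by Iwaniec (Ref. 10).

Section 4 returns to the algorithm of Ref. 1. We write $S$ for the unit sphere in $R^n$ and $|S|$ for its area. The letters $c$ and $C$ denote positive absolute constants, and derivatives are measured in operator norms.

## 2. Upper Bounds Based on Capacity and Volume

Fix $e\in S$. Let $\Gamma_n$ be the infimum of $\int\|\nabla u\|^n$ over smooth functions $u:R^n\to[0,1]$ that vanish near the segment $[-e,0]$ and equal one near the ray $\{te:t\ge1\}$ and outside a bounded set. This is the capacity of the Teichmüller ring, and its modulus is

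$$T_n=(|S|/\Gamma_n)^{1/(n-1)}.$$

We use two classical facts (Ref. 4 and Ref. 5, Section 7). A ring separating $\{0,y\}$ from $\{y^+,\infty\}$, where $\|y^+\|\le\|y\|$, has capacity at least $\Gamma_n$. Furthermore, $T_n\le\log(2\lambda_n^2)$, where the Grötzsch constant satisfies $\lambda_n\le2e^{n-1}$. In particular, $T_n\le2n+1$.

Let $\iota:R^n\to S^n\subset R^{n+1}$ be the inverse stereographic projection. For $E\subset S^n$, define $\rho(E)$ by requiring $E$ and $\iota(B(0,\rho(E)))$ to have equal volumes. The complement of $E$ has the value $1/\rho(E)$, and the volume of $E$ is at most that of a Euclidean ball of radius $2\rho(E)$.

**Lemma 2.1** Let $f\in\mathcal F(n,\kappa)$ and $h=\iota\circ f$. For every $x$, the function $r^{-1/\kappa}\rho(h(B(x,r)))$ is nondecreasing in $r$.

**Proof:** Write $\rho=\rho(h(B(x,r)))$ and $q=2\rho/(1+\rho^2)$, and let $j$ be the volume Jacobian of $h$. Differentiating the volume with respect to $r$ gives

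$$\int_{\partial B(x,r)}j=|S|\,q^n\rho'/\rho.$$

By (2), the product of the $n-1$ largest singular values of $Dh$ is at most $(\kappa j)^{(n-1)/n}$. The isoperimetric inequality on $S^n$ and Hölder's inequality therefore give

$$|S|\,q^{n-1}\le\int_{\partial B(x,r)}(\kappa j)^{(n-1)/n}\le|S|\,q^{n-1}(\kappa r\rho'/\rho)^{(n-1)/n}.$$

Hence $r\rho'/\rho\ge1/\kappa$. □

**Lemma 2.2** Suppose in addition that $f(0)=0$ and that $f(rS)$ meets $S$. Let $E_r=\{x:r/2<\|x\|<3r/2\}$. Then $\rho(h(E_r))\ge1/(12\kappa^2)$.

**Proof:** Put $\rho=\rho(h(E_r))$, and let $x\in rS$ and $t\le r/2$. Since $\|Dh\|^n\le\kappa^nj$, Hölder's inequality and Lemma 2.1 show that the mean of $\|Dh\|$ over $B(x,t)$ is at most

$$\frac{2\kappa}{t}\,\rho(h(B(x,t)))\le\frac{2\kappa\rho}{t}\left(\frac{2t}{r}\right)^{1/\kappa}. \tag{6}$$

Let $\bar h(x,t)$ be the mean of $h$ over $B(x,t)$. Its derivatives in $t$ and in $x$ are bounded by (6). Integration in $t$ gives $\|h(x)-\bar h(x,r/2)\|\le2\kappa^2\rho$. Integration along great circles shows that $\bar h(x,r/2)$ varies by at most $4\pi\kappa\rho$ on $rS$. Thus

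$$\operatorname{diam}h(rS)\le(4+4\pi)\kappa^2\rho.$$

The surface $f(rS)$ contains a unit vector $y$ and surrounds the origin, so it also contains $-ty$ for some $t>0$. Since $\|\iota(y)-\iota(-ty)\|\ge\sqrt2$, the assertion follows. □

**Theorem 2.1** For $n\ge3$ and $\kappa\ge1$,

$$\log M(n,\kappa)\le\kappa\min\big(T_n,\ 4\log(5\kappa)\big). \tag{7}$$

**Proof:** Let (1) hold. We may assume $x^\star=0$, $\|f(x)\|=1$ and $r=\|x\|<R=\|x^+\|$.

The image of the ring $\{r<\|\cdot\|<R\}$ separates $\{0,f(x)\}$ from $\{f(x^+),\infty\}$. We estimate its capacity with the function $\log(\|f^{-1}\|/r)/\log(R/r)$. A change of variables gives

$$\Gamma_n\le\kappa^{n-1}|S|\,(\log(R/r))^{1-n},$$

which is the first bound.

For the second bound we may assume $R\ge3r$. The connected surface $f(RS)$ contains $f(x^+)$ and surrounds $f(x)$, so it meets $S$. Lemma 2.2 thus applies to both radii. Since $E_r\subset B(0,3r/2)$ and $E_R$ is disjoint from $B(0,R/2)$, we have

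$$\rho(h(B(0,3r/2)))\ge\frac1{12\kappa^2},\qquad\rho(h(B(0,R/2)))\le12\kappa^2.$$

Lemma 2.1 now gives $R/r\le3(144\kappa^4)^\kappa\le(5\kappa)^{4\kappa}$. □

## 3. Lower Bounds Based on Averaging

We first construct a system of equations from a moving surface and a periodic family of its parametrizations. The data are smooth and satisfy the following conditions for some $\Lambda\ge2$.

**(L1)** The function $b:R\times S\to R$ satisfies $\partial_vb>0$, and $b(v,p)=v$ for $|v|\ge\log\Lambda$. There are $v^*>0$ and $p_1,p_2\in S$ with $b(0,p_1)\ge b(v^*,p_2)$.

**(L2)** The diffeomorphisms $\Phi_{v,\alpha}$ of $S$ are $2\pi$-periodic in $\alpha$. For $|v|\ge\log\Lambda$ they are orthogonal and independent of $v$.

Put $Y_v(p)=Y(v,p)=e^{b(v,p)}p$, and define $V$ on $R^n\setminus\{0\}$ by $V(Y(v,p))=v$. The surface $Y_v(S)$ has normal speed $1/\|\nabla V\|$. The ratio of stretch to speed is

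$$a(v,\alpha,p)=\|D(Y_v\circ\Phi_{v,\alpha})(\theta)\|\,\|\nabla V(Y(v,p))\|,\qquad\theta=\Phi_{v,\alpha}^{-1}(p). \tag{8}$$

**(L3)** The function $w(v,\alpha,p)\ge a(v,\alpha,p)$ is $2\pi$-periodic in $\alpha$ and equals one for $|v|\ge\log\Lambda$. Its mean over $\alpha$ is a function $W(v)$ independent of $p$.

**(L4)** The number $\Lambda$ bounds $w$, $1/w$, $1/\partial_vb$, $(D_\theta\Phi)^{-1}$, all first derivatives of $w$ and $\Phi$, and the first two derivatives of $b$.

**Lemma 3.1** There is an absolute constant $C_0$ with the following property. If (L1)-(L4) hold, $\epsilon>0$, and $\sigma=\Lambda^{C_0}\sqrt\epsilon\le\min(1,v^*/2)$, then

$$\log M\left(n,\frac{1+\sigma}{\epsilon}\right)\ge\frac1\epsilon\int_\sigma^{v^*-\sigma}\frac{dv}{W(v)}. \tag{9}$$

**Proof:** Put $\delta=\sqrt\epsilon$. In this proof $O(\delta)$ denotes a quantity bounded by $\Lambda^C\delta$. Taking $C_0$ large makes each such quantity smaller than $\sigma/2$.

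Let $v(\tau)$ solve $v'=\epsilon W(v)$, $v(0)=0$. Choose a smooth $\alpha(\tau)$ with $0\le\alpha'\le\delta$ that equals $\delta\tau$ while $v(\tau)\ge-\log\Lambda$ and is constant near $-\infty$. The function

$$Q(v,\alpha,p)=\int_0^\alpha\big(w(v,\beta,p)-W(v)\big)\,d\beta$$

is periodic in $\alpha$ and vanishes for $|v|\ge\log\Lambda$. It and its first derivatives are bounded by $C\Lambda$. With $v=v(\tau)$ and $\alpha=\alpha(\tau)$, define

$$f(e^\tau\theta)=Z(\tau,\theta)=Y\big(v+\delta Q(v,\alpha,p),\,p\big),\qquad p=\Phi_{v,\alpha}(\theta). \tag{10}$$

For fixed $p$ we have

$$\partial_\tau(v+\delta Q)=\epsilon\,(w+\delta W\partial_vQ)=\epsilon w\,(1+O(\delta))>0. \tag{11}$$

Hence $f$ is a diffeomorphism of $R^n\setminus\{0\}$. The coordinates $(\tau,\theta)$ are conformal, so $J$ and $DZ$ have the same condition number.

Let $A=D_\theta Z$, let $s$ be its least singular value, and put $y=\partial_\tau Z$. Let $\mu$ be the length of the component of $y$ normal to the surface $Z(\tau,S)$. For $|v|\le\log\Lambda$, (L4) and the chain rule give

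$$A=D(Y_v\circ\Phi_{v,\alpha})+O(\delta),\qquad s\ge\Lambda^{-C},\qquad\|y\|=O(\delta).$$

The surface $Z(\tau,S)$ is given by the equation $V(z)=v+\delta Q(v,\alpha,z/\|z\|)$. Differentiating it and using (11), we obtain

$$\mu=\frac{\epsilon w\,(1+O(\delta))}{\|\nabla V(Y(v,p))\|}.$$

Since $a\le w$, it follows that

$$\|A\|/\mu\le(1+O(\delta))/\epsilon,\qquad\|y\|/s=O(\delta). \tag{12}$$

For $|v|\ge\log\Lambda$ we have $\|A\|=s=e^v$, $\mu=\epsilon e^v$ and $\|y\|=e^vO(\delta)$, so (12) holds there too.

Now $\|DZ\|\le\|A\|(1+\|y\|/s)$. If $\|ty+A\xi\|=1$, then $|t|\le1/\mu$ and

$$\|\xi\|\le\frac{1+\|y\|/\mu}{s}\le\frac{2\|y\|}{s\mu}.$$

Thus $\|(DZ)^{-1}\|\le(1+2\|y\|/s)/\mu$. By (12), the condition number of $J$ is at most $(1+\sigma)/\epsilon$.

Near the origin, $f(x)$ is a constant multiple of $\|x\|^{\epsilon-1}Ux$ with $U$ orthogonal. In an arbitrarily small ball we change the radial profile so that its derivative in logarithmic coordinates lies in $[\epsilon,1]$ and equals one near the origin. Then $f\in\mathcal F(n,(1+\sigma)/\epsilon)$ and $x^\star=0$.

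Finally, let $v(\tau_1)=\sigma$ and $v(\tau_2)=v^*-\sigma$. Since $|\delta Q|\le\sigma$, there is a point $x\in e^{\tau_1}S$ with $\|f(x)\|\ge e^{b(0,p_1)}$, and a point $x^+\in e^{\tau_2}S$ with $\|f(x^+)\|\le e^{b(v^*,p_2)}$. They satisfy (1), and $\tau_2-\tau_1$ is the right side of (9). □

**Remark 3.1** It is enough to construct $w\ge a$ for $v$ near $[0,v^*]$, with mean at most $W(v)$. We add the difference to make the mean equal to $W(v)$. A partition of unity in $v$ then joins $w$ to a constant exceeding $\sup a$, and joins this constant to one in the region where $a=1$. If the neighborhood is $[-1,v^*+1]$, this replaces $\Lambda$ by at most $\Lambda^C$.

The surfaces used for (4) are long capsules. Write points as $(t,z)\in R\times R^{n-1}$. Fix a smooth convex function $\varphi\ge0$ that vanishes exactly on $(-\infty,5]$, and put

$$\Sigma_L=\{(t,z):\ \varphi(|t|-L)+\|z\|^2=1\},\qquad L\ge0.$$

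This convex surface encloses the unit ball and contains the cylinder $|t|\le L+5$, $\|z\|=1$. Let $\Pi_L:S\to\Sigma_L$ be the radial projection. By the implicit function theorem, its first two derivatives, including those in $L$, and the derivative of its inverse are bounded by $(L+2)^C$.

The next lemma coils most of a long capsule into the unit sphere. Its two successive shears adapt a device of Klee (Ref. 11), and the result resembles Väisälä's broken tube (Ref. 7). We put $\eta=1/100$.

**Lemma 3.2** Let $\ell$ be a positive integer, and let $e_j$, $|j|\le\ell+3$, be unit vectors in $R^{n-1}$ with $|e_i^Te_j|\le\eta$ for $i\ne j$. There is a diffeomorphism $\Psi:S\to\Sigma_\ell$ with the following properties, where $C_1$ is an absolute constant.

(a) $\|D\Psi\|\le C_1\ell^2$ everywhere.

(b) $\|D\Psi(\theta)\|\le C_1$ if $\Psi(\theta)=(t,z)$ and $|z^Te_j|\le\eta$ for all $j$.

(c) There is a smooth isotopy $\Theta_u$, $0\le u\le1$, from the identity to $\Pi_\ell^{-1}\circ\Psi$, whose first derivatives and $(D_\theta\Theta_u)^{-1}$ are bounded by $(2\ell)^C$.

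**Proof:** Fix a smooth $\beta\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Put

$$\gamma(t)=\frac12\sum_j\beta(t-j)e_j,\qquad G(t,z)=\left(t,\frac{z+\gamma(t)}{\|z+\gamma(t)\|}\right).$$

We have $\|\gamma\|\le1/2$, $\|\gamma'\|\le C$, and $\gamma(t)=0$ for $|t|\ge\ell+4$. Hence $G$, extended by the identity outside the cylinder, is a diffeomorphism of $\Sigma_\ell$, and both $G$ and $G^{-1}$ have derivatives bounded by $C$.

Fix a smooth $\psi:R\to[0,1]$ that vanishes on $(-\infty,0.05]$ and equals one on $[0.1,\infty)$. For unit vectors $\zeta\in R^{n-1}$, put $\psi_j(\zeta)=\psi(\zeta^Te_j)$ and

$$P(\zeta)=\frac{\sum_jc_j\psi_j}{\sum_j\psi_j+\prod_j(1-\psi_j)},\qquad c_j=\max(-\ell,\min(j,\ell)).$$

The denominator is at least one, $|P|\le\ell$, and $\|\nabla P\|\le C\ell^2$.

Fix a smooth odd nondecreasing function $\lambda$ that vanishes on $[0,2]$ and equals one on $[3,\infty)$. Define $H:\Sigma_0\to\Sigma_\ell$ by $H(s,\zeta)=(t,\zeta)$, where

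$$t=s+\ell\lambda(s)+(1-|\lambda(s)|)P(\zeta). \tag{13}$$

For $|s|\ge3$ the last term is absent and $H$ is a translation. For $|s|\le3$,

$$\partial_st=1+\lambda'(s)\big(\ell-P(\zeta)\operatorname{sign}s\big)\ge1. \tag{14}$$

Thus $H$ is a diffeomorphism, and both $H$ and $H^{-1}$ have derivatives bounded by $C\ell^2$. The mapping $\Psi=G^{-1}\circ H\circ\Pi_0$ satisfies (a).

Assertion (b) is immediate for $|t|\ge\ell+3$. Otherwise let $t\in[j,j+1]\subset[-\ell-3,\ell+3]$ and $G(t,z)=(t,\zeta)$. Since $1/2\le\|z+\gamma(t)\|\le3/2$, we have

$$\zeta^Te_i\le3\eta\quad(i\ne j,j+1),\qquad\max(\zeta^Te_j,\zeta^Te_{j+1})\ge\frac23\left(\frac14-2\eta\right)>0.1.$$

Therefore $P=(c_j\psi_j+c_{j+1}\psi_{j+1})/(\psi_j+\psi_{j+1})$ near $\zeta$, with denominator at least one. This gives $c_j\le P(\zeta)\le c_{j+1}$ and $\|\nabla P(\zeta)\|\le C$.

It remains to bound (14). If $s\ge2$, then (13) gives $j+1\ge t\ge2+c_j$. This forces $j>\ell$, so $P(\zeta)=\ell$. Similarly, $s\le-2$ forces $P(\zeta)=-\ell$. If $|s|\le2$, then $\lambda'(s)=0$. In every case $\partial_st=1$, and (b) follows.

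For (c), first multiply $\gamma$ by a parameter decreasing from one to zero. Then multiply both $\ell$ and $P$ in (13) by such a parameter, and project the resulting capsule radially onto $S$. This ends at the identity, and the bounds on the derivatives hold throughout. □

**Theorem 3.1** There are absolute constants $c,C>0$ such that (4) holds for all $n\ge3$ and $\kappa\ge2$.

**Proof:** The upper bound follows from (7) and $T_n\le2n+1$.

Let $m$ be an integer with $m_0\le m\le(n-1)/2$, where $m_0$ is a large absolute constant. Put $\ell=\lfloor e^{\eta^2m/8}\rfloor$ and write $R^{n-1}=\mathbb C^m\times R^{n-1-2m}$. Choose $2\ell+7$ vectors $e_j\in\mathbb C^m$ with independent random coordinates $\pm m^{-1/2}$. By Hoeffding's inequality, each pair violates $|e_i^Te_j|\le\eta$ with probability at most $2e^{-\eta^2m/2}$. Hence some choice satisfies the hypothesis of Lemma 3.2.

If $\Psi(\theta)=(t,z)$, parts (a) and (b) give

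$$\|D\Psi(\theta)\|\le C_1(1+\ell^2k(z)),\qquad k(z)=2e^{-\eta^2m}\sum_j\cosh(\eta m\,z^Te_j). \tag{15}$$

Let the rotation $U_\alpha$ multiply the $r$-th complex coordinate by $\exp(i2^r\alpha)$, $1\le r\le m$, and fix the other coordinates. For $\|z\|\le1$ we can write

$$\eta m\,(U_{-\alpha}z)^Te_j=\sum_{r=1}^ma_r\cos(2^r\alpha+\phi_r),\qquad\sum_ra_r^2\le\eta^2m.$$

We use the Riesz product argument for lacunary series (see Ref. 12). By convexity, $e^{a\cos\phi}\le\cosh a+\sinh a\cos\phi$. No nonempty signed sum of distinct powers of two vanishes. Consequently

$$\frac1{2\pi}\int_0^{2\pi}\exp\Big(\pm\sum_ra_r\cos(2^r\alpha+\phi_r)\Big)d\alpha\le\prod_r\cosh a_r\le e^{\eta^2m/2}.$$

For every $\|z\|\le1$ we therefore have

$$\frac1{2\pi}\int_0^{2\pi}\ell^2k(U_{-\alpha}z)\,d\alpha\le2\ell^2(2\ell+7)e^{-\eta^2m/2}\le1. \tag{16}$$

Put $v^*=\log\ell$ and

$$b(v,p)=v+\chi(v)\log\|\Pi_\ell(p)\|,\qquad\Phi_{v,\alpha}=U_\alpha\circ\Theta_{\chi(v)}.$$

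Here $\chi$ is a cutoff that equals one on $[-1,v^*+1]$, is supported in $|v|\le C\log\ell$, and varies slowly enough that $\partial_vb\ge1/2$. Condition (L1) holds with $p_1$ on the axis of the capsule and $p_2$ orthogonal to it.

Where $\chi=1$, we have $Y_v\circ\Phi_{v,\alpha}=e^vU_\alpha\Psi$. We also have $\|\nabla V\|\le e^{-v}$ there, because the capsule is convex and encloses the unit ball. By (15),

$$a(v,\alpha,p)\le C_1\big(1+\ell^2k(U_{-\alpha}z)\big),\qquad\Pi_\ell(p)=(t,z).$$

By (16) and Remark 3.1, (L3) holds with $W=2C_1$ on $[0,v^*]$.

The speed of $U_\alpha$ is at most $2^m$, and $k$ and its gradient are at most $e^{Cm}$ on the unit ball. Together with Lemma 3.2(c), this gives (L4) with $\Lambda=e^{Cm}$, independently of $n$. Lemma 3.1 with $\epsilon=2/\kappa$ now yields an absolute constant $C_2$ such that

$$\log M(n,\kappa)\ge\frac{\kappa(\log\ell-2)}{4C_1}\ge c\,\kappa m\qquad\text{if }\kappa\ge e^{C_2m}.$$

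Take $m=\lfloor\min((n-1)/2,\,C_2^{-1}\log\kappa)\rfloor$. If $m\ge m_0$, the lower bound in (4) follows.

Otherwise $\min(n,\log\kappa)\le C$, and it suffices to show $M(n,\kappa)\ge2^\kappa-1$. Take a radial mapping $g\in\mathcal F(n,\kappa)$ with $g(0)=0$ and $g(y)=\|y\|^{\kappa-1}y$ for $\|y\|\ge1/2$. Then $f=g^{-1}-e$ has the zero $e$, and its residuals at $x=0$ and $x^+=2^\kappa e$ have equal norms. □

In fixed dimension we need no quantitative control of $\Lambda$, but the average stretch must be nearly optimal. The next lemma shows that volume is the only obstruction.

For a smooth Riemannian metric $g$ on $S$ and a diffeomorphism $\Phi$ of $S$, let $a_\Phi(p)$ be the norm of $D\Phi$ at $\Phi^{-1}(p)$. Here the domain carries the round metric and the range carries $g$.

**Lemma 3.3** Suppose that the volume of $g$ is less than $|S|$. Then some finite convex combination of functions $a_\Phi$, with each $\Phi$ isotopic to the identity, is less than one everywhere.

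**Proof:** Put $d=n-1\ge2$. By Moser's theorem (Ref. 13), two volume forms on $S$ with equal integrals are related by a diffeomorphism isotopic to the identity. We may therefore assume that the volume form of $g$ is $q_0^d$ times the round one, with a constant $q_0<1$. Fix $q_0<q_1<q_2<1$.

By the Hahn-Banach theorem, it suffices to find, for each probability measure $\nu$ on $S$, an admissible $\Phi$ with $\int a_\Phi\,d\nu<1$. Use stereographic coordinates whose pole is not an atom of $\nu$. Choose a cube $K_0\subset R^d$ whose complement has small $\nu$-measure. After a generic translation, the faces of all its regular subdivisions are $\nu$-null. Fix a compactly supported cutoff $\chi$ equal to one on $K_0$.

At each point there is a matrix $A$ with $\det A=(q_0/q_1)^d<1$ and $|\xi|_g=q_1|A\xi|_{\rm round}$. Divide $K_0$ into equal cells so small that each has such a matrix satisfying

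$$|\xi|_{g(p)}\le q_2\,|A\xi|_{{\rm round}(p')} \tag{17}$$

for all $p,p'$ in that cell.

Subdivide each cell into $N^d$ equal cubes $K$. Translates of $AK$ tile space and $\det A<1$. For large $N$, the interior of the cell thus contains $N^d$ disjoint translates of $AK$. This defines affine mappings $A_K$ of the cubes $K$ into their cells, with linear parts $A$ and pairwise disjoint images.

Let $h_K$ shrink $K$ by the factor $1/2$ about its center. We use the disc theorem (Ref. 14, Chapter 8): in a connected oriented manifold of dimension at least two, any two orientation-preserving embeddings of a finite disjoint union of closed discs are related by a compactly supported isotopy. Applied to small neighborhoods of the cubes $h_K(K)$, it gives a diffeomorphism $\Xi_0$, supported in the interior of $K_0$ and isotopic to the identity, with $\Xi_0\circ h_K=A_K$ on every $K$.

For small $\delta>0$, choose smooth functions $\phi_i$ of the $i$-th coordinate, periodic with the grid and vanishing at its nodes, such that $\phi_i'\ge-1/2$. On a grid interval with midpoint $t_0$ we require $\phi_i(t)=-(t-t_0)/2$, except within $\delta$ of its ends. These functions are bounded by the mesh size. Put

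$$\Xi_1(x)=x+\chi(x)\,(\phi_1(x_1),\dots,\phi_d(x_d)).$$

If $N$ was chosen large enough, $\Xi_1$ moves points by at most one and the symmetric part of $D\Xi_1$ is at least $I/4$, for every $\delta$. Hence $\Xi_1$ is a diffeomorphism, linearly isotopic to the identity, with $\|(D\Xi_1)^{-1}\|\le4$. It maps $K_0$ onto itself.

Take $\Phi=(\Xi_0\circ\Xi_1)^{-1}$. On each $K$, outside the $\delta$-neighborhood of its faces, we have $\Phi^{-1}=A_K$, so $a_\Phi\le q_2$ by (17). On the rest of $K_0$, $a_\Phi$ is bounded independently of $\delta$. Outside $K_0$ we have $\Phi^{-1}=\Xi_1$, so $a_\Phi$ is bounded by a constant $C(g)$ that depends only on $g$. Therefore

$$\limsup_{\delta\to0}\int a_\Phi\,d\nu\le q_2+C(g)\,\nu(S\setminus K_0),$$

which is less than one if $K_0$ is large enough. □

**Theorem 3.2** Relation (5) holds for every fixed $n\ge3$.

**Proof:** By (7), only the lower bound is needed. Fix $\Gamma>\Gamma_n$. We use the coordinates $(s,p)\mapsto e^sp$, which preserve the energy $\int\|\nabla u\|^n$.

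For large $s_0$ and small $r>0$, there is a function with energy less than $\Gamma$ that equals zero on $E_0$ and one on $E_1$, where

$$E_0=\{s\le-s_0\}\cup\{s\le r,\ \|p+e\|\le r\},$$

$$E_1=\{s\ge s_0\}\cup\{s\ge-r,\ \|p-e\|\le r\}.$$

Let $u$ minimize the energy among Sobolev functions with these values. It is unique by strict convexity, and $0\le u\le1$.

For $t>0$ put $u_t(s,p)=u(s+t,p)$. Then $\min(u,u_t)$ is admissible for this problem, and $\max(u,u_t)$ is admissible for its translate. Their energies sum to twice the minimum. Uniqueness gives $\min(u,u_t)=u$, so $u$ is nondecreasing in $s$.

Smooth $u$ by averaging over small translations and rotations, which does not increase the energy. Add a small positive multiple of $s$. For large $|s|$ the result depends only on $s$, and we modify it there to equal $s$ eventually. We obtain a smooth function $V$ with

$$\partial_sV>0,\qquad V(0,-e)=0,\qquad V(0,e)=1,\qquad\int_{0\le V\le1}\|\nabla V\|^n<\Gamma.$$

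The function $b$ defined by $V(b(v,p),p)=v$ satisfies (L1) with $v^*=1$.

Let $g_v$ be the pullback by $Y_v$ of the Euclidean metric multiplied by $\|\nabla V\|^2$, and let $m(v)$ be its volume. The coarea formula gives $\int_0^1m(v)\,dv<\Gamma$. By Jensen's inequality, we can choose a smooth function $W(v)>(m(v)/|S|)^{1/(n-1)}$ with

$$\int_0^1\frac{dv}{W(v)}>(|S|/\Gamma)^{1/(n-1)}. \tag{18}$$

Apply Lemma 3.3 to the metrics $g_v/W(v)^2$. Each resulting strict inequality persists for nearby $v$. Compactness and a partition of unity give diffeomorphisms $\Phi_1,\dots,\Phi_N$ and smooth convex coefficients $\beta_j(v)$ with

$$\sum_j\beta_j(v)\,a_{\Phi_j}(p)<W(v) \tag{19}$$

for all $p$ and all $v$ near $[0,1]$. Here $a_{\Phi_j}$ is computed with $g_v$, so it is the quantity (8) for $\Phi_j$. After a small perturbation, all $\beta_j$ are positive.

Take a smooth path of diffeomorphisms $\Theta_t$, $0\le t\le N$, with $\Theta_0$ the identity and $\Theta_j=\Phi_j$. Put $\Phi_{v,\alpha}=\Theta_{t(v,\alpha)}$, where $t(v,\alpha)$ is smooth, periodic in $\alpha$, and zero for large $|v|$. For $v$ near $[0,1]$, let it equal $j$ on at least the fraction $(1-\delta)\beta_j(v)$ of the period.

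For small $\delta$, (19) shows that the mean of the continuous function $a$ is less than $W(v)$. We approximate $a$ from above by a smooth function and apply Remark 3.1. By compactness, (L1)-(L4) hold for some finite $\Lambda$. Letting $\epsilon\to0$ in (9) and using (18), we get

$$\liminf_{\kappa\to\infty}\kappa^{-1}\log M(n,\kappa)\ge(|S|/\Gamma)^{1/(n-1)}.$$

It remains to let $\Gamma$ decrease to $\Gamma_n$. □

## 4. Consequences for the Inexact Trust Region Method

The same constant determines what a stopping test on the residual certifies.

**Corollary 4.1** Let $n\ge3$, $f\in\mathcal F(n,\kappa)$, $x\ne x^\star$ and $M=M(n,\kappa)$. If $t=\|f(x^+)\|/\|f(x)\|\le1$, then

$$\|x^+-x^\star\|\le\min(M,\ M^2t^{1/\kappa})\,\|x-x^\star\|. \tag{20}$$

Moreover, $t<1/M$ implies $\|x^+-x^\star\|<\|x-x^\star\|$, and no larger threshold has this property for the whole class.

**Proof:** The mapping $g=f^{-1}-x^\star$ belongs to $\mathcal F(n,\kappa)$. Let $l(s)$ and $L(s)$ be the minimum and maximum of $\|g\|$ on $sS$. Then $L(s)\le Ml(s)$ by (3), and $l(s)\le\rho(\iota(g(B(0,s))))\le L(s)$. Lemma 2.1 gives

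$$L(ts)\le Ml(ts)\le Mt^{1/\kappa}L(s)\le M^2t^{1/\kappa}l(s),$$

which together with (3) proves (20).

The last implication is the contrapositive of the bound (3) for $g$. It is sharp because every member of the class that vanishes at the origin arises as such a $g$. □

In particular, (20) holds for all iterates of Algorithm 2.1 of Ref. 1. The next theorem shows that its particular direction vectors and trust region do not improve the worst case.

**Theorem 4.1** Let $n\ge3$, $\kappa'>\kappa\ge1$ and $0<M'<M(n,\kappa)$. Fix the parameters of Algorithm 2.1 of Ref. 1, run with exact arithmetic and exact derivatives. There are $f\in\mathcal F(n,\kappa')$ and a starting point $x_1$, at which $J(x_1)$ is a positive multiple of the identity, such that the first step has no breakdown, passes the acceptance test, and gives

$$\|x_2-x^\star\|>M'\,\|x_1-x^\star\|. \tag{21}$$

**Proof:** By (3) and continuity, there are $f\in\mathcal F(n,\kappa)$ and points satisfying (21) with $\|f(x_2)\|<\|f(x_1)\|$. Rescale the variables so that $\|x_2-x_1\|$ does not exceed the maximal radius $\bar\Delta$. Multiply $f$ by a scalar and an orthogonal matrix so that $\det J(x_1)>0$, the stopping test is not met at $x_1$, and $f(x_1)=\lambda(x_1-x_2)$ with $\lambda>0$.

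We modify $f$ in a small ball around $x_1$ containing neither $x_2$ nor $x^\star$. An arbitrarily small $C^1$ perturbation makes it equal to its linearization near $x_1$. Inside that neighborhood we replace it by

$$f(x_1)+A(\log\|x-x_1\|)\,(x-x_1).$$

Here $A(\cdot)$ is a smooth path from $\lambda I$ to the original $J(x_1)$, constant outside a bounded interval, through matrices of condition number at most $\kappa$. Such a path exists by the singular value decomposition. The new Jacobian matrix differs from $A$ by at most $\|A'\|$. If the path is traversed slowly enough, the new mapping belongs to $\mathcal F(n,\kappa')$ and has $J(x_1)=\lambda I$.

Step 3 of the algorithm now sets $\Delta=\|f(x_1)\|/\lambda=\|x_2-x_1\|$. The first CGS iteration has $\alpha=1/\lambda$, $\tilde d=-f(x_1)/\lambda$ and $\tilde r=0$. The regularized smoothing coefficients are therefore zero, and $d=x_2-x_1$. The residual decreases, so the step passes the acceptance test. □

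Our examples are worst cases under (2) alone. They are not claimed to be sparse or to have moderate second derivatives. The constants in (4) have not been optimized, and we do not know whether $\sup_n\log M(n,\kappa)/(\kappa\log\kappa)$ has a limit as $\kappa\to\infty$. By Theorems 2.1 and 3.1, all its limit points lie in $(0,4]$.
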